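# Risk sensitive optimal portfolios with proportional transaction costs need not forget their initial state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strategy selected by the Bellman equation in long-run risk sensitive portfolio optimization with i.i.d. returns and proportional transaction costs. For every risk parameter $\gamma<1$, $\gamma\ne0$, and all sufficiently small cost rates common to all assets, we construct two markets. Both satisfy the integrability and mixing assumptions of Pitera and Stettner. In both, the Bellman solution and its selector are unique, and value iteration converges. In the first market, with four assets, wealth decays exponentially from some initial portfolios and grows exponentially from arbitrarily close ones. In the second, with nine assets, the strategy has a Lyapunov exponent above any prescribed number, and no stationary version of it is a function of the returns. The resulting gaps in growth rates and in one-period returns exceed a universal constant, however small the costs are.

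## 1. Introduction

The long-run risk sensitive criterion ranks wealth processes by
$$\liminf_{n\to\infty}\frac1{\gamma n}\ln\mathbb E[W(n)^\gamma],\qquad\gamma\neq0,\tag{1.1}$$
with Kelly's criterion as the limiting case $\gamma=0$; see [2]. Pitera and Stettner [11] considered (1.1) with i.i.d. returns, proportional costs and no short selling. They solved the Bellman equation under an integrability condition, together with a mixing condition when $\gamma<0$. They also illustrated the selected strategies along single simulated trajectories.

In this model any portfolio can be exchanged for any other at a bounded cost, so the optimal value does not depend on the initial portfolio. One might expect the selected strategy to forget the initial portfolio too, at least under mixing and with small costs.

The aim of this paper is to show that the results of [11] cannot be improved in this direction. Fix $\gamma<1$, $\gamma\ne0$, and sufficiently small cost rates common to all assets. We give two markets that satisfy all assumptions of [11] and have a unique, continuous selector.

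- In Theorem 4.3 (four assets), the almost sure growth rate is at most $-r$ from some initial portfolios, and at least $r$ from arbitrarily close ones.
- In Theorem 6.2 (nine assets), the strategy is chaotic. For almost every pair of initial portfolios in an open set, the one-period log-returns of the two investors differ by at least $r$ in mean absolute value over time. In a stationary regime, no function of the asset returns predicts the portfolio's log-return with mean error below $r$.

The constant $r>0$ is universal. By contrast, two Kelly investors who follow a Bellman selector have the same growth rate, and their returns eventually differ by at most a multiple of the cost rate (Proposition 2.1).

The closest positive results concern values or fixed time windows. For $\gamma\le0$, Jelito and Stettner [7] removed the mixing condition from the existence theorem. Under full-support and growth conditions they also proved uniqueness of the solution and of the selector. For two stocks in continuous time, and under an interior condition, Jeon, Kim and Oh [8] proved convergence of finite horizon strategies to the stationary one on fixed time windows. Pathwise results are known for log-optimal paths in von Neumann–Gale systems. Under suitable assumptions such paths approach each other [1], and a stationary path driven by the shocks alone exists [5]. We are not aware of an earlier example of either of our two phenomena in the i.i.d. portfolio problem.

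Optimal chaos is familiar in discounted growth theory [3, 10], where one is free to design the technology or the reward function. Here there is no discounting, the utility and the costs are given, and only the law of the returns can be chosen. Moreover, a trade in all assets typically sends an open set of portfolios to a single point. A market that never forgets must rule out such a reset along every sequence of returns, and this is the main difficulty.

We use several known ideas. Capital coordinates and concavity are used as in [7]. Power utility investors act under a tilted probability, as in [6]. Noise keeps a rapidly oscillating map away from its critical points, as in [9].

Our markets are artificial and depend on $\gamma$ and on the costs. The results concern the Bellman strategy, not every strategy that maximizes (1.1). We do not claim that the numbers of assets are minimal.

The paper is organized as follows. Section 2 sets up the problem and treats the Kelly case. Section 3 contains two tools common to both examples. Section 4 presents the non-ergodic market. The chaotic market is constructed in Section 5 and analysed in Section 6.

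## 2. Problem formulation

Let $w(1),w(2),\dots$ be i.i.d. vectors of gross returns in $(0,\infty)^d$, and let $\mathcal S$ be the unit simplex. We write $x\cdot y$ for the pointwise product and $|x|$ for the $\ell^1$ norm, and we put $G(x,y):=x\cdot y/\langle x,y\rangle$. All assets have the same buying and selling cost rates $c,h\in(0,1)$. Put
$$\kappa:=\frac{1-h}{1+c},\qquad\varepsilon:=1-\kappa .$$

Holdings are measured in currency. Holdings $y\in\mathbb R^d_+$ can be financed from $x\in\mathbb R^d_+$ if and only if $|(y-x)^+|\le\kappa|(x-y)^+|$. We then write $y\preceq x$. Equivalently,
$$\langle p,y\rangle\le\langle p,x\rangle\quad\text{for all }p\in[\kappa,1]^d.\tag{2.1}$$
Rebalancing from weights $\pi$ to weights $\pi'$ multiplies wealth by $s(\pi,\pi'):=\max\{s:s\pi'\preceq\pi\}\in[\kappa,1]$. We denote the weights and wealth after rebalancing at time $n$ by $\pi(n)$ and $W(n)$. The next log-return is
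$$R(n):=\ln\langle\pi(n),w(n+1)\rangle .$$

The assumptions of [11] are
$$\mathbb E[w_i(1)^\gamma]<\infty\quad\text{and}\quad\mathbb E|\ln w_i(1)|<\infty\quad\text{for all }i,\tag{A.1}$$
$$\sup_A\ \sup_{\pi,\pi'\in\mathcal S_a}\big(\mathbb P[G(\pi,w(1))\in A]-\mathbb P[G(\pi',w(1))\in A]\big)<1\quad\text{for }0<a<1/d,\tag{A.2}$$
where $\mathcal S_a:=\{\pi\in\mathcal S:\min_i\pi_i\ge a\}$. Let $\mu^\gamma(X):=\gamma^{-1}\ln\mathbb Ee^{\gamma X}$ and $\mu^0:=\mathbb E$. The Bellman equation is $\lambda+v=Tv$, where
$$Tv(\pi):=\sup_{\pi'\in\mathcal S}\mu^\gamma\Big(\ln\langle\pi',w(1)\rangle+\ln s(\pi,\pi')+v(G(\pi',w(1)))\Big).\tag{2.2}$$
The selectors of a bounded solution are optimal for (1.1); see [11, Theorems 4.3 and 5.3].

We call a market *well-posed* if:

1. (A.1) and (A.2) hold;
2. the Bellman equation has a bounded solution $v$, unique up to an additive constant;
3. $T^n0\to v$ in the span seminorm;
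4. the maximizer in (2.2) for $v$ is unique and continuous in $\pi$.

The *Bellman strategy* applies this maximizer at every date. By properties 3 and 4, the first trades of the finite horizon optimal strategies converge to it as the horizon grows.

We work with the homogeneous function $U(x):=|x|e^{v(x/|x|)}$. With $\rho:=e^\lambda$, the equation reads
$$\rho U(x)=\sup_{y\preceq x}\exp\mu^\gamma\big(\ln U(y\cdot w(1))\big).$$
Every solution is therefore nondecreasing for $\preceq$. Since $\kappa\pi'\preceq\pi$, this gives
$$\kappa\le U(\pi)/U(\pi')\le1/\kappa,\qquad\pi,\pi'\in\mathcal S.\tag{2.3}$$

For comparison, we first record a version of the classical supermartingale argument for log-optimal investment.

**Proposition 2.1.** *Let $\gamma=0$ and assume (A.1). Let two investors, with arbitrary initial portfolios, follow selectors of the same bounded Bellman solution. Then, almost surely, $\ln(W(n)/\tilde W(n))$ is bounded and $\limsup_n|R(n)-\tilde R(n)|\le3\ln(1/\kappa)$.*

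*Proof.* Let $X_n,\tilde X_n$ be the holdings before rebalancing. The processes $\ln U(X_n)-n\lambda$ and $\ln U(\tilde X_n)-n\lambda$ are martingales. The sum of two feasible paths is feasible, so $\ln U(X_n+\tilde X_n)-n\lambda$ is a supermartingale, and it dominates both martingales. The two differences are nonnegative supermartingales, so they converge. Hence $\ln(U(X_n)/U(\tilde X_n))$ converges. Now use (2.3) and $s\in[\kappa,1]$. ∎

From now on $\gamma<1$ and $\gamma\neq0$.

## 3. Weighted problem

It is convenient to replace the law of $w(1)$ by a finite measure $\nu$ on $(0,\infty)^d$. Let $\mathcal U$ be the set of positively homogeneous, $\preceq$-nondecreasing functions on $\mathbb R^d_+$ with $U(e_2)=\kappa$. For $U\in\mathcal U$, put
$$H_U(y):=\Big(\int U(y\cdot w)^\gamma\,\nu(dw)\Big)^{1/\gamma},\qquad FU(x):=\max_{y\preceq x}H_U(y).$$
We use three conditions.

- **(B.1)** The measure $\nu$ has bounded support, and all negative moments of all coordinates are finite.
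- **(B.2)** The image of $\nu$ under $w\mapsto(\ln(w_i/w_2))_{i\ne2}$ dominates a measure with a continuous positive density on some orthant $(-\infty,-M)^{d-1}$.
- **(B.3)** For all $U\in\mathcal U$ and $x\neq0$, every maximizer $y$ in $FU(x)$ has $y_2>0$.

To check (B.3), let $\hat H(y):=(\int\langle y,w\rangle^\gamma d\nu)^{1/\gamma}$ be the frictionless objective. Comparing a maximizer $y$ with the feasible portfolios $\kappa|x|\pi$, and using (2.3), gives
$$\hat H(y/|y|)\ge\kappa^2\max_{\mathcal S}\hat H.\tag{3.1}$$

The first lemma shows that the Bellman operator does not determine how often each kind of return occurs. This is where $\gamma\ne0$ is essential.

**Lemma 3.1.** *Let $\nu=\sum_j\omega_j\nu_j$ be a finite sum with weights $\omega_j>0$ and probability measures $\nu_j$, and assume (B.1) and (B.2). Let $P_j>0$ sum to one, and let $a>0$. Generate $w(1)$ by choosing a type $j$ with probability $P_j$, sampling from $\nu_j$, and multiplying by $a(\omega_j/P_j)^{1/\gamma}$. This market satisfies (A.1) and (A.2), and its Bellman operator in homogeneous form is $aF$.*

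*Proof.* The last claim follows from homogeneity, and (A.1) follows from (B.1). The log-ratios of $G(\pi,w(1))$ are those of $w(1)$, shifted by a vector that is bounded on $\mathcal S_{a'}$ for each $a'>0$. By (B.2), their laws dominate a common multiple of Lebesgue measure on a sufficiently remote cube. This gives (A.2). ∎

The scalar factors in Lemma 3.1 affect neither the weights $\pi(n)$ nor the differences between two investors' log-returns. We omit them except when setting the level of the growth rate.

Our markets do not have full support, so the uniqueness theorems of [7] do not apply to them. We use the following substitute.

**Proposition 3.2.** *Under (B.1)–(B.3), the markets of Lemma 3.1 are well-posed. The solution $U\in\mathcal U$ of $\rho U=FU$ is concave. The function $\Phi:=H_U^\gamma/\gamma$ is strictly concave, and its second derivative along any segment is negative wherever it exists.*

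*Proof.* By (2.1), $(1-|\pi-\pi'|/\kappa)^+\pi'\preceq\pi$. Hence the functions in $\mathcal U$ are uniformly Lipschitz, and $\mathcal U$ is compact for the metric $\ln\max(U'/U)-\ln\min(U'/U)$.

Let $M:=\max U'/U$, so that $FU'\le M\,FU$. Suppose equality holds at some $x\ne0$, and let $y$ be a maximizer in $FU'(x)$. Then $U'(y\cdot w)=MU(y\cdot w)$ for $\nu$-almost every $w$. By (B.2) and (B.3), the directions of these vectors accumulate at $e_2$, so $M=1$. The same argument applies to the minimum. Thus $F$, followed by normalization at $e_2$, strictly decreases all nonzero distances.

By Edelstein's theorem [4], such a self-map of a compact metric space has a unique fixed point, and this point attracts all orbits. Since $\gamma<1$, $F$ preserves concavity, so the fixed point is concave.

Now let $y\pm k\in\mathbb R^d_+$ with $k\ne0$, and let $a(w)$ be the right derivative of $s\mapsto U((y+sk)\cdot w)$ at zero. Then $|a(w)|\le U(y\cdot w)$, and for $|s|<1$,
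$$\Phi(y+sk)\le\gamma^{-1}\int\big(U(y\cdot w)+sa(w)\big)^\gamma d\nu,$$
with equality at $s=0$. The second derivative of the right side at zero is $(\gamma-1)\int U^{\gamma-2}a^2d\nu$.

By (2.1), monotonicity and homogeneity, $a(w)\neq0$ whenever $\kappa|k_i|w_i>\sum_{l\ne i}|k_l|w_l$ for some $i$. By (B.2), this holds on a set of positive measure. This proves the claims about $\Phi$. The maximizer is therefore unique, and it is continuous by the maximum theorem. ∎

Below we write $H:=H_U$ for this solution. We also fix a random variable $D\in(0,1)$ such that $\ln D$ has density proportional to $\exp(-x^2+1/x)$ on $x<0$. This density is a Schwartz function. The variable $D$ has a bounded density and finite negative moments of all orders.

## 4. Non-ergodic market

The market has two *funds*, numbered 1 and 2, and two *claims*, numbered 3 and 4. The claims nearly hedge each other. At each date one of them can be sold at exactly its fair value, and the other only at a loss. An investor who owns neither claim never buys one. An investor who owns both keeps some of the first as a hedge for the second, and so never gets rid of either.

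In this section $k:=(1-\gamma)/2$, $\alpha:=1/100$, and $\|\cdot\|$ is the Euclidean norm. Terms $o(1)$ tend to zero as $\varepsilon\to0$ with $\gamma$ fixed, uniformly in all other variables.

Fix an exchangeable vector $N^\circ=(N_3^\circ,N_4^\circ)$ in $(0,2)^2$ with means 1, finite negative moments of all orders, and a continuous positive density, such that
$$\chi^2:=\operatorname{Var}N_3^\circ\le\alpha^2/100,\qquad\operatorname{Var}(N_3^\circ+N_4^\circ)\le\alpha^2\chi^2/100.$$
A small perturbation of a two-point law $(1\pm\chi,1\mp\chi)$ will do. Its covariance matrix $\Sigma$ is positive definite, and for $z=(z_3,z_4)\ge0$,
$$\chi^2(z_3-z_4)^2\le z^\top\Sigma z\le\chi^2(z_3-z_4)^2+\alpha^2\chi^2\|z\|^2/100.\tag{4.1}$$

Define the universal constants $C_0:=4/\lambda_{\min}(\Sigma)+1/(\alpha\chi^2)$ and $\vartheta:=1/(20C_0)$, and put $K:=\vartheta/\varepsilon^2$. Let $N=(K,K)$ with probability $K^{-3}$. We call this event a *jackpot*. Otherwise let $N=N^\circ(1-K^{-2})/(1-K^{-3})$. Then $\mathbb EN_i=1$.

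Introduce the price vectors and valuations
$$p^1:=(\kappa,1,\kappa,\kappa+k\varepsilon^2),\qquad p^2:=(1,\kappa,\kappa+k\varepsilon^2,\kappa),\qquad\ell_\sigma:=\langle p^\sigma,\cdot\rangle.$$
Let $a,b$ solve $\kappa a+b=\kappa$ and $a+\kappa b=\kappa+k\varepsilon^2$. Both are $1/2+o(1)$.

Let $j$ be uniform on $\{1,2\}$, with $j,D,N$ independent. Set $V_j:=2-D/4$ and $V_{3-j}:=D/4$. We take for $\nu$ the law of the vector $w$ given by
$$p^j\cdot w=\big(V_1,\ V_2,\ (aV_1+bV_2)N_3,\ (bV_1+aV_2)N_4\big).$$

As $\varepsilon\to0$, $\hat H(y)$ converges uniformly on $\mathcal S$ to the $\gamma$-power mean of $V_1y_1+V_2y_2+N_3^\circ y_3+N_4^\circ y_4$. This payoff has mean 1, and it is constant only at $\pi^*:=(\frac12,\frac12,0,0)$. By Jensen's inequality and (3.1), every maximizer has weights $\pi^*+o(1)$. So (B.3) holds. Condition (B.1) is clear, and (B.2) follows by considering $j=2$ without a jackpot.

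For a portfolio $y$, put $z:=(y_3,y_4)$ and
$$m:=(y_1+az_3+bz_4,\ y_2+bz_3+az_4).$$
Then $\ell_\sigma(y)=p_1^\sigma m_1+p_2^\sigma m_2$, and
$$\ell_j(y\cdot w)=\langle V,m\rangle+(aV_1+bV_2)(N_3-1)z_3+(bV_1+aV_2)(N_4-1)z_4.\tag{4.2}$$

Let $H_0(y):=(\int\ell_j(y\cdot w)^\gamma d\nu)^{1/\gamma}$. By the conditional Jensen inequality, $H_0$ is maximized on $\{\ell_\sigma=1\}$ at a point $o^\sigma=(m^\sigma,0,0)=\pi^*+o(1)$. By symmetry, the maximum $\rho_0$ does not depend on $\sigma$.

The gradient of $H_0$ along $\{\ell_\sigma=1\}$ vanishes at $o^\sigma$. Near $\pi^*$, the jackpot contributes only $O(1/K)$ to the Hessian of $H_0^\gamma/\gamma$. Hence, if $\ell_\sigma(y)=1$ and $y=\pi^*+o(1)$, Taylor's formula gives
$$H_0(y)/\rho_0=1-(k+o(1))\big(\mathbb E\langle V,m-m^\sigma\rangle^2+z^\top\Sigma z\big).\tag{4.3}$$

Finally, let $B_\sigma:=\{x:x_\sigma\ge\frac34\ell_\sigma(x)\}$. We use two immediate facts.

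- A trade from $x\in B_\sigma$ with $\ell_\sigma(x)=1$ to $\pi^*+o(1)$ sells a positive amount of fund $\sigma$ and buys a positive amount of the other fund.
- If $y=\pi^*+o(1)$ and $\|z\|\le C_0\varepsilon^2$, then $1-o(1)\le\ell_j(y\cdot w)\le1.1+o(1)$, and so $y\cdot w\in B_j$.

**Lemma 4.1.** *For small $\varepsilon$ we have $\rho=\rho_0$ and $H\le H_0$. If $\ell_\sigma(y)=1$, $m=m^\sigma$ and $\|z\|\le C_0\varepsilon^2$, then*
$$H(y)/\rho\ge1-4k\chi^2Q(z),\qquad Q(z):=(z_3-z_4)^2+\alpha\|z\|^2.\tag{4.4}$$

*Proof.* Consider the functions in $\mathcal U$ that are at most $\min(\ell_1,\ell_2)$ and equal $\ell_\sigma$ on $B_\sigma\cap\{z=0\}$ for both $\sigma$. This class is closed and contains $\min(\ell_1,\ell_2)$. It is preserved by $F/\rho_0$, because $\ell_\sigma(x)o^\sigma\preceq x$ on $B_\sigma\cap\{z=0\}$. So it contains $U$. This gives $\rho=\rho_0$, $H\le H_0$ and $H(o^\sigma)=\rho$.

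Let $Q_1(z):=\min_{0\le z_3'\le z_3}Q(z_3',z_4)$, define $Q_2$ symmetrically, and put $\bar Q:=(Q_1+Q_2)/2$. If $z_3\ge z_4$, then $Q-Q_1=((1+\alpha)z_3-z_4)^2/(1+\alpha)$. Therefore
$$\bar Q(z)\le Q(z)-\tfrac13(z_3-z_4)^2-\tfrac16\alpha^2\|z\|^2.$$
Also $\mathbb EQ(z\cdot N^\circ)\le Q(z)+3\chi^2\|z\|^2$. Applying Jensen's inequality to the two subtracted terms and using (4.1), we get
$$z^\top\Sigma z+4\chi^2\,\mathbb E\bar Q(z\cdot N^\circ)\le4\chi^2Q(z)-\tfrac12\alpha^2\chi^2\|z\|^2.\tag{4.5}$$

Define a homogeneous function on $B_1$ by
$$\underline U_1(x):=1-k\min\{4\chi^2Q_1(x_3,x_4),\ \varepsilon^2x_4\}\quad\text{when }\ell_1(x)=1,$$
and define $\underline U_2$ symmetrically. Let $\beta$ be the minimum of $U/\underline U_\sigma$ over $B_\sigma\setminus\{0\}$ and $\sigma$.

Take $y$ as in the statement, with $z\ne0$. Without a jackpot, $\ell_j(y\cdot w)=1+o(1)$ and $w_i=(1+o(1))N_i^\circ$ for $i=3,4$. The jackpot contributes $O(K^{-3}K^2\|z\|^2)$ to the mean of $Q_j$. Hence
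$$H(y)\ge\beta H_0(y)\big(1-4k\chi^2\,\mathbb E\bar Q(z\cdot N^\circ)-o(1)\|z\|^2\big).$$
By (4.3) and (4.5),
$$H(y)/\rho>\beta\big(1-4k\chi^2Q(z)\big).\tag{4.6}$$

It remains to show that $\beta\ge1$. Suppose $\beta<1$ is attained at $x\in B_1$ with $\ell_1(x)=1$. Selling both claims gives $U(x)\ge1-k\varepsilon^2x_4$. So we must have $4\chi^2Q_1(x_3,x_4)<\varepsilon^2x_4$, which forces $0<x_4<\varepsilon^2/(4\alpha\chi^2)$.

Now keep claim 4, reduce claim 3 to the minimizer $z_3'\le x_4$ in $Q_1$, and trade the funds to obtain $m=m^1$. This trade preserves $\ell_1$. Then (4.6) gives $U(x)>\beta\underline U_1(x)$, a contradiction. ∎

**Lemma 4.2.** *Let $\varepsilon$ be small, let $x\in B_\sigma$ with $\ell_\sigma(x)=1$, and let $y$ be the optimal portfolio. Then $\ell_\sigma(y)=1-o(1)$ and $\|z\|\le C_0\varepsilon^2/2$. If $x_3=x_4=0$, then $y=o^\sigma$. In general,*
$$\min(y_3,y_4)\ge\tfrac14\min(x_3,x_4,\varepsilon^2).\tag{4.7}$$

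*Proof.* Let $\sigma=1$. For $0\le t\le\min(x_4,\varepsilon^2)$, consider the trade that keeps an amount $t$ of claim 4 and none of claim 3. By (4.4),
$$U(x)\ge1-k\varepsilon^2(x_4-t)-5k\chi^2t^2.$$
Since $U(x)\le\ell_1(y)\le1$, we get $\ell_1(y)=1-o(1)$. If $x_3=x_4=0$, then $o^1$ attains the upper bound, so $y=o^1$.

By (2.1) with $p=(\kappa,1,\kappa,\kappa)$, we have $\ell_1(y)\le1-k\varepsilon^2(x_4-y_4)$. Together with (4.3), this gives
$$U(x)\le1-k\varepsilon^2(x_4-y_4)-\tfrac k2z^\top\Sigma z.$$
Comparing the two bounds at $t=0$ yields $z^\top\Sigma z\le2\varepsilon^2y_4$, and hence the bound on $\|z\|$. Comparing them at $t=\min(x_4,\varepsilon^2)$ yields $y_4\ge t/2$.

It remains to show that $y_3\ge\min(x_3,y_4/2)$. Suppose not, and put $s:=\ell_1(y)$. Let $y^*$ have claims $(y_4,y_4)$ and $m=sm^1$. By (4.1), (4.3) and (4.4),
$$\frac{H(y)}\rho\le s-\frac{k\chi^2y_4^2}{8s}<s-\frac{8\alpha k\chi^2y_4^2}{s}\le\frac{H(y^*)}\rho.$$
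A small move from $y$ towards $y^*$ is feasible. Indeed, it preserves $\kappa y_1+y_2+\kappa y_3$ and $y_4$, while assets 1 and 3 are still sold and asset 2 is still bought. By concavity the move increases $H$, a contradiction. ∎

We can now state the main result of this section.

**Theorem 4.3.** *There is a universal constant $r>0$ with the following property. Let $\gamma<1$, $\gamma\ne0$, and let the common cost rates $c,h>0$ be sufficiently small, depending on $\gamma$. Then there is a well-posed i.i.d. market with four assets and bounded gross returns in which the Bellman strategy, started from any weights $\pi$ with $\pi_2\ge3/4$, almost surely satisfies*
$$\limsup_n\tfrac1n\ln W(n)\le-r\quad\text{if }\pi_3=\pi_4=0,$$
$$\liminf_n\tfrac1n\ln W(n)\ge r\quad\text{if }\pi_3>0\text{ and }\pi_4>0.$$

*Proof.* Apply Lemma 3.1 with two types, giving the jackpot probability $1-p_*$. The market is well-posed by Proposition 3.2. The initial portfolio lies in $B_2$, so Lemma 4.2 applies at every date.

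Measure wealth by the current $\ell_\sigma$, which changes it by a bounded factor. For the moment, omit the scalar factors of Lemma 3.1. An investor without claims never acquires any, and her wealth is multiplied by $1+o(1)$ in every step.

For an investor with both claims, let $\mu_n$ be the smaller claim holding after rebalancing, per unit of wealth. By (4.7),
$$\mu_{n+1}\ge\min\{\mu_n\min(N_3,N_4)/8,\ \varepsilon^2/4\}.$$
Consider the integer $h_n:=\lceil\log_2^+(\varepsilon^2/(4\mu_n))\rceil$. A jackpot gives $h_{n+1}\le(h_n-1)^+$. Any other step increases $h_n$ by at most $\lceil\log_2(8/\min(N_3,N_4))\rceil$, whose mean is bounded by a universal constant.

By the law of large numbers, the steps that start with $h_n=0$ and are jackpots have lower frequency at least $1-Cp_*$, with $C$ universal. By (4.2), each such step multiplies wealth by at least $1+\vartheta/2-o(1)$. Every other step multiplies it by at least $1-o(1)$. For small $p_*$ and $\varepsilon$, the lower growth rate is thus at least $\vartheta/3$.

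The scalar factors add the same constant to both growth rates. Choose the free scale in Lemma 3.1 so that this constant is $-\vartheta/6$, and take $r:=\vartheta/7$. ∎

**Remark 4.4.** The construction relies on the exact equalities $\mathbb EN_i=1$, and we do not assert that Theorem 4.3 is stable under perturbations of the market. There is no conflict with (A.2), which says nothing about portfolios on the boundary of $\mathcal S$.

## 5. Chaotic market

The notation of Section 4 is no longer in force. There are now four *funds* (assets $1,\dots,4$), four *claims* (claim $j$ is asset $4+j$) and a *tracker* (asset 9). We write $y=(f,z,u)$ accordingly. At each date two claims will be left untraded, and they carry the memory of the initial portfolio. The optimal tracker holding will oscillate rapidly as a function of these two claims.

For $\sigma\in\{1,2,3,4\}$, let $\sigma'$ be its partner under $1\leftrightarrow2$, $3\leftrightarrow4$, and let $O(\sigma)$ be the other pair. A trade in *mode* $\sigma$ does the following:

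- it sells some of fund $\sigma$ and all of claim $\sigma$;
- it buys the other three funds and claim $\sigma'$;
- it sells some of the tracker if $\sigma=1$, and buys it otherwise;
- it leaves the claims in $O(\sigma)$ untouched.

Let $I(\sigma)$ be the set of the seven traded assets. Put $p_i^\sigma:=\kappa$ for the assets sold in mode $\sigma$, and $p^\sigma_i:=1$ for all others. Define
$$\ell_\sigma(x):=\langle p^\sigma,x\rangle,\qquad b_\sigma(x):=\sum_{i\in I(\sigma)}p_i^\sigma x_i .$$

Let $A$ and $q$ be the $4\times4$ matrices whose entries on the diagonal, at partners, and elsewhere are, respectively,
$$A:\ \tfrac{12}5,\ \tfrac45,\ \tfrac25;\qquad q:\ q_0=\tfrac{12-23\varepsilon}{48},\ \ q_1=\tfrac{12+7\varepsilon}{48},\ \ q_2=\tfrac{12+2\varepsilon}{48}.$$
Direct computation gives $(qA)_{\sigma l}=p_l^\sigma$ and, for $\varepsilon<3/7$,
$$q_0/q_1<\kappa^2,\qquad\kappa<q_2/q_1<1.\tag{5.1}$$

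Let $\xi$ be uniform on $[1,2]$, and let $\zeta=\pm1/20$ be symmetric. Let $D_i$ be copies of $D$, and let $Z_i$ have a fixed smooth density supported in $[-1,1]$. All these variables are independent. For a small $\bar s>0$, put
$$\varrho(s):=\frac{\mathbb E[\xi(1+\xi s)^{\gamma-1}]}{\mathbb E(1+\xi s)^{\gamma-1}},\qquad\theta:=\frac1{q_1\varrho(\bar s/3)},\qquad\bar z:=\bar s/\theta .$$

Set $\alpha:=10^{-4}$. The remaining parameters are chosen in this order:

1. $\varepsilon$ small;
2. $\bar s$ small;
3. a frequency $L\ge10$;
4. a function $\psi\in C[1,2]$;
5. $\eta>0$ small;
6. $\delta>0$ small.

We always require $\varepsilon,\bar s,\bar z,\eta,\eta\|\psi\|_\infty\le\alpha/200$.

There are six types of returns, with laws $\nu_0,\dots,\nu_5$.

- **Type $j\in\{1,2,3,4\}$**, associated with mode $j$. The number $p_i^jw_i/(1+\delta Z_i)$ equals $A_{jl}$ for fund $l$, $\theta\xi$ for claim $j$, and $A_{j1}+\zeta+\eta\psi(\xi)$ for the tracker. The other claims have $w_i=\delta D_i$.
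- **Type 0**, associated with mode 1. Here $w_i=\bar w_i(1+\alpha Z_i)$, where $\bar w=(4,\alpha,\alpha,\alpha;\ \alpha,\alpha,2.025,2.025;\ 1/\eta)$.
- **Type 5**, associated with mode 2. Here $w_2=1+\alpha Z_2$, and $w_i=\delta D_i$ for $i\neq2$.

We take
$$\nu:=\tfrac14(\nu_1+\nu_2+\nu_3+\nu_4)+\delta(\nu_0+\nu_5).$$
Condition (B.1) is clear, and type 5 gives (B.2).

We first solve the problem obtained at $\delta=0$. Put $m:=A(f+ue_1)$. Under $p^\sigma$, the funds and the tracker together cost $(qm)_\sigma$. Define
$$P_j(y):=m_j+\theta\xi z_j+(\zeta+\eta\psi(\xi))u,\qquad\Phi_0:=\frac1{4\gamma}\sum_{j=1}^4\mathbb EP_j^\gamma,\qquad H_0:=(\gamma\Phi_0)^{1/\gamma}.$$
For type $j$ and $\delta=0$, we have $P_j(y)=\ell_j(y\cdot w)$. The nine payoffs are linearly independent, so $\Phi_0$ has a negative definite Hessian.

For $t\in[0,1]^{O(\sigma)}$, let $y_0^\sigma(t)$ maximize $\Phi_0$ subject to
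$$b_\sigma(y)=1,\qquad z_\sigma=0,\qquad z_k=\bar zt_k\quad(k\in O(\sigma)),\tag{5.2}$$
and let $Y$ be the multiplier of the first constraint. Fix a smooth function $\Gamma$ with $0\le\Gamma'\le1$, equal to $0$ on $[0,\frac12]$ and to $\frac1{20}$ on $[\frac23,\infty)$.

**Lemma 5.1.** *For small $\varepsilon$, then small $\bar s$, and any $L$, one can choose $\psi$ and an arbitrarily small $\eta$ such that every $y_0^\sigma(t)$ satisfies*
$$|f_l-\tfrac14|<\alpha,\qquad|z_{\sigma'}/\bar z-\tfrac13|<\alpha,\qquad\Big|\frac u\eta-1-\sum_{k\in O(\sigma)}\Gamma(t_k)\Big|<5\alpha,\tag{5.3}$$
$$\partial_{4+\sigma}\Phi_0<\kappa^2Y,\qquad\kappa Y<\partial_{4+k}\Phi_0<Y\quad(k\in O(\sigma)).\tag{5.4}$$
*Moreover, for $\sigma=1$, along each of the segments $(t,0)$ and $(0,t)$ with $\frac14\le t\le1$,*
$$\Theta(t):=u/\eta=\alpha\sin(Lt)+\Theta_0(t),\qquad|\Theta_0'|<2.\tag{5.5}$$

*Proof.* Work in the coordinates $(m,z,u)$, allowing $u$ of either sign, and put $\tau_j:=z_j/(\bar zm_j)$. At $\eta=0$ and $u=0$,
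$$\partial_u\Phi_0=0,\qquad\partial_{m_j}\Phi_0=\tfrac14m_j^{\gamma-1}\mathbb E(1+\xi\bar s\tau_j)^{\gamma-1},\qquad\partial_{z_j}\Phi_0=\theta\varrho(\bar s\tau_j)\,\partial_{m_j}\Phi_0 .$$
So for $\eta=0$ the first order conditions are solved by $u=0$, $\tau_\sigma=0$, $\tau_{\sigma'}=1/3$ and
$$m_j\propto\big(\mathbb E(1+\xi\bar s\tau_j)^{\gamma-1}/q_{\sigma j}\big)^{1/(1-\gamma)},$$
normalized by $b_\sigma=1$.

As $\varepsilon,\bar s\to0$, each $m_j$ tends to 1 in $C^1$ as a function of $(\tau_k)_{k\in O(\sigma)}\in[0,2]^2$. Hence the equations $t_k=\tau_km_k$ can be solved, with $\tau_k-t_k\to0$ in $C^1$. This gives the first two bounds in (5.3). For fixed $\varepsilon$, we have $\partial_{z_j}\Phi_0/Y\to q_{\sigma j}/q_1$ as $\bar s\to0$. So (5.1) gives (5.4).

By the implicit function theorem, the solution is smooth in $(t,\eta)$, and these strict inequalities persist for small $\eta$. Differentiate the equation $\partial_u\Phi_0=0$ in $\eta$, using $\mathbb E\zeta=0$. This shows that, as $\eta\to0$, $u/\eta$ converges in $C^1$ to $\sum_j\beta_j\Psi(\tau_j)$, where
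$$\Psi(\tau):=\frac{\mathbb E[\psi(\xi)(1+\xi\bar s\tau)^{\gamma-1}]}{4(1-\gamma)\mathbb E\zeta^2},\qquad\beta_j:=\frac{4m_j^{\gamma-1}}{\sum_im_i^{\gamma-2}\,\mathbb E(1+\xi\bar s\tau_i)^{\gamma-2}}.$$
The $\beta_j$ do not depend on $\psi$, and they tend to 1 in $C^1$ as $\varepsilon,\bar s\to0$.

The functions $\Psi$, for $\psi\in C[1,2]$, are dense in $C^1[0,2]$. Indeed, a continuous linear functional that annihilates them also annihilates $\tau\mapsto(1+\xi\bar s\tau)^{\gamma-1}$ for every $\xi\in[1,2]$. By analyticity it does so for $\xi$ near 0. All binomial coefficients of $\gamma-1<0$ are nonzero, so the functional annihilates all polynomials and is zero.

Let $t^\circ(\tau)$ and $\beta^\circ(\tau)$ be the values of $t_3$ and $\beta_3$ for $\sigma=1$ and $(\tau_3,\tau_4)=(\tau,0)$. Choose $\psi$ so that $\Psi$ is sufficiently close in $C^1$ to
$$\tfrac14+\Gamma(\tau)+\alpha\sin(Lt^\circ(\tau))/\beta^\circ(\tau).$$
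This gives the last bound in (5.3), and in particular $u>0$. Along $(t,0)$, the numbers $\tau_1,\tau_2,\tau_4$ are constant, which gives (5.5). The segment $(0,t)$ is symmetric. None of the smallness conditions on $\varepsilon$ and $\bar s$ depends on $L$. ∎

Let $B_\sigma$ be the cone of portfolios $x$ that satisfy, with $b=b_\sigma(x)$,
$$x_\sigma\ge0.4b,\qquad x_l\le0.22b\ \text{ for the other funds},$$
$$x_{4+\sigma'}\le\bar zb/4,\qquad x_{4+k}\le\bar zb\quad(k\in O(\sigma)),$$
$$x_9\ge2\eta b\ \text{ if }\sigma=1,\qquad x_9\le0.96\eta b\ \text{ otherwise}.$$
For $x\in B_\sigma$, put $t_k(x):=x_{4+k}/(\bar zb)$. If $y$ satisfies (5.2) and (5.3) with $t=t(x)$, then the trade from $x$ to $by$ is a feasible trade in mode $\sigma$.

**Lemma 5.2.** *Let $y$ satisfy (5.2) and (5.3), and let $\delta\ge0$ be small. If the type of $w$ is associated with mode $j$, then $y\cdot w\in B_j$, with a uniform margin in each defining inequality.*

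*For type 0, the factors $w_i/b_1(y\cdot w)$, $i=7,8$, lie in $[0.96,1.02]$. They exceed $1.01$ if $\max_kt_k\le\frac12$, and they are below $0.99$ if $\max_kt_k\ge\frac23$.*

*Proof.* For type $j\in\{1,\dots,4\}$ we have $|b_j(y\cdot w)-1|\le10\alpha$. Fund $j$ is worth at least $0.59$, and each other fund at most $0.21$. The tracker is worth at least $2.3\eta$ if $j=1$, and at most $0.94\eta$ otherwise. The claims other than $j$ are $O(\delta)$.

For type 5, all assets except fund 2 are $O(\delta)$.

For type 0 we have $|b_1(y\cdot w)-2-\sum_k\Gamma(t_k)|\le15\alpha$, which gives the bounds on the factors. These bounds imply $t_k(y\cdot w)\le0.99$ for $k=3,4$. Fund 1 and the tracker are each worth at least $0.99$, the other funds at most $\alpha$, and claim 2 at most $2\alpha\bar z$. ∎

We now show that the true selector has the same form.

**Proposition 5.3.** *With the parameters chosen in the stated order, (B.3) holds. There are portfolios $y^\sigma(t)$ satisfying (5.2), (5.3) and (5.5) such that the optimal portfolio from any $x\in B_\sigma$ is $b_\sigma(x)\,y^\sigma(t(x))$. The map $y^\sigma$ is smooth in the nonzero coordinates of $t$. From any optimal portfolio, a return of type 5 leads into $B_2$.*

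*Proof.* **Step 1: localization.** Let $\varepsilon,\bar s,\eta\|\psi\|_\infty$ and $\delta/\eta$ tend to zero, and let $y_n\to y$ in $\mathcal S$. By Fatou's lemma for $\gamma<0$, and bounded convergence for $\gamma>0$, $\limsup\hat H(y_n)$ is at most the $\gamma$-power mean of $m_j+\frac83\xi z_j+\zeta u$, with $j$ uniform.

This payoff has mean 1. It is constant only for the equally weighted portfolio of the four funds, at which $\hat H\to1$. By (3.1), all maximizers therefore lie in $\mathcal N:=\{y:y_2\ge|y|/5\}$, once these four numbers are below a threshold depending only on $\gamma$. This proves (B.3) and, for small $\delta$, the last assertion.

From now on only $\delta$ varies, and we indicate it by a subscript.

**Step 2: the limit of $U_\delta$.** Take a subsequence $\delta\to0$ along which $U_\delta\to U_*$ and $\rho_\delta\to\rho_*$. On $\mathcal N$, the functions $H_\delta$ converge locally uniformly to the function $H_*$ defined by $U_*$ and $\delta=0$. Moreover,
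$$\rho_*U_*(x)=\max\{H_*(y):y\preceq x,\ y\in\mathcal N\}.$$

By (5.4), the ratio $H_0/\ell_\sigma$ is maximized exactly on the ray through $o^\sigma:=y_0^\sigma(0)$. Its maximum $\rho_0$ does not depend on $\sigma$, by symmetry in the coordinates $(m,z,u)$.

Put $B_j^0:=\{x\in B_j:t(x)=0\}$ and $k:=\min_jU_*(o^j)$. On $B_j^0$ we have $U_*\ge U_*(o^j)\ell_j$. By Lemma 5.2,
$$\rho_*U_*(o^\sigma)\ge H_*(o^\sigma)\ge k\rho_0,\tag{5.6}$$
and the second inequality is strict unless all $U_*(o^j)$ equal $k$. In particular, $\rho_*\ge\rho_0$.

Next let $K:=\max_{\sigma,x}U_*(x)/\ell_\sigma(x)$, so that $H_*\le KH_0$. For a maximizing pair $(\sigma,x)$ and an optimal $y$,
$$\rho_*K\ell_\sigma(x)=H_*(y)\le KH_0(y)\le K\rho_0\ell_\sigma(y)\le K\rho_0\ell_\sigma(x).$$
So $\rho_*=\rho_0$, and equality holds throughout. Hence $y$ is proportional to $o^\sigma$, and $U_*(o^\sigma)\ge K$. Applying (5.6) at an index attaining $k$ shows that all $U_*(o^j)$ equal $k$. Therefore $U_*=K\ell_j$ on $B_j^0$. The normalization at $e_2\in B_2^0$ gives $K=1$.

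It follows that $H_*\le H_0$, with equality in a neighbourhood of every $y_0^\sigma(t)$.

**Step 3: convergence of the trades.** Let $x_\delta\to x\ne0$ in $B_\sigma$, and let $y_\delta$ be optimal from $x_\delta$. Put $y:=b_\sigma(x)y_0^\sigma(t(x))$, and rescale $Y$ accordingly.

The portfolio $y$ is the unique maximizer of $H_0$ on $\{y'\preceq x\}$. To see this, replace the entry of $\nabla\Phi_0(y)/Y$ at claim $\sigma$ by $\kappa$. By (5.4), the resulting vector $p$ lies in $[\kappa,1]^9$. So for $y'\preceq x$,
$$\langle\nabla\Phi_0(y)/Y,\ y'-y\rangle\le\langle p,x-y\rangle=0.$$
Step 2 now gives $y_\delta\to y$. For small $\delta$, the funds, the tracker and claim $\sigma'$ are therefore traded by nonzero amounts, in the directions of mode $\sigma$. By compactness, this holds uniformly on $B_\sigma$.

**Step 4: the other three claims.** Let $\partial_i$ denote a right derivative. Under $\nu$, the vector $\ln w$ has a Schwartz density. So $\Phi_\delta$ is smooth in the nonzero coordinates of a portfolio that holds fund 2. By concavity and Step 2,
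$$\liminf\partial_i\Phi_\delta(y_\delta)\ge\partial_i\Phi_0(y),$$
with convergence when $y_i>0$.

For an upper bound, write $X:=y_\delta\cdot w$ and
$$\partial_{4+j}\Phi_\delta(y_\delta)=\int U_\delta(X)^{\gamma-1}\,w_{4+j}\,\partial_{4+j}U_\delta(X)\,d\nu .$$
The types other than $j$ contribute $O(\delta)$. For type $j$, Step 2, Lemma 5.2 and concavity give $\partial_jU_\delta(X)\to\kappa$ uniformly. Since $X+se_{4+j}\preceq X+(s/\kappa)e_j$, we get $\partial_{4+j}U_\delta(X)\le1+o(1)$. Hence
$$\limsup\partial_{4+j}\Phi_\delta(y_\delta)\le\kappa^{-1}\partial_{4+j}\Phi_0(y).$$
For $j=\sigma$ the right side is below $\kappa Y$, by (5.4). Any remaining holding of claim $\sigma$ could then be profitably exchanged for fund $\sigma'$. Thus, for small $\delta$, claim $\sigma$ is sold entirely throughout $B_\sigma$, for every $\sigma$.

This improves the upper bound. For type $j$ and small $s>0$, the optimal trade from $X+se_{4+j}$ sells some of fund $j$ and all of claim $j$. Its result is therefore also attainable from $X+se_j$. Hence $\partial_{4+j}U_\delta(X)\le\partial_jU_\delta(X)$, and consequently $\partial_{4+j}\Phi_\delta(y_\delta)\to\partial_{4+j}\Phi_0(y)$.

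By (5.4), any purchase or sale of a claim in $O(\sigma)$ could now be profitably reduced, with a compensating change in fund $\sigma'$. So these two claims are not traded.

**Step 5: derivatives.** We have shown that the optimal trade is in mode $\sigma$. By concavity, its result divided by $b_\sigma(x)$ is the unique maximizer $y^\sigma(t)$ of $\Phi_\delta$ under (5.2). Step 3 gives (5.3). Smoothness follows from Proposition 3.2 and the implicit function theorem.

By the same theorem, (5.5) follows if $\Phi_\delta\to\Phi_0$ in $C^2$, in the nonzero coordinates, near the two segments. For types 0 and 5, pass to logarithmic coordinates and differentiate the density. Their contribution is $O(\delta)$ in $C^2$.

For type $j\in\{1,\dots,4\}$, exactly one claim $k\in O(j)$ is held. With $b=b_j(y\cdot w)$, we have
$$U_\delta(y\cdot w)=b\,V\big(\delta D_{4+k}z_k/(\bar zb)\big),$$
where $V$ is Lipschitz uniformly in $\delta$ and $V(0)\to1$. The variable $b$ does not involve $D_{4+k}$. Averaging the $\gamma$-th power over $D_{4+k}$ gives an expression of the form $b^\gamma\,\Xi(\ln(z_k/b))$.

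Differentiating the density of $\ln D$ shows that $\Xi-V(0)^\gamma=O(\delta)$ in $C^2$ on compact sets. Finally, $b$ is linear in $y$, and its coefficients converge uniformly to those of $P_j$. This proves the required convergence. ∎

## 6. Separation of trajectories

Apply Lemma 3.1, giving probability $p_*$ to each of the types $1,\dots,5$ and probability $1-5p_*$ to type 0. In this section $C$ and $c$ denote universal positive constants. Constants $C'$ may depend on all parameters except $p_*$, which is chosen last. We repeatedly use the strong law of large numbers for martingale differences with bounded second moments.

By Proposition 5.3, the state after rebalancing is described by a pair $(\sigma,t)$. The next mode $\sigma^+$ is the one associated with the type of the next return, and
$$t_k^+=\frac{w_{4+k}\,z_k}{\bar z\,b_{\sigma^+}(y\cdot w)},\qquad k\in O(\sigma^+),\quad y=y^\sigma(t).\tag{6.1}$$

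Consider two investors in the same mode with $t\ne\tilde t$. Their modes agree at all later dates. Call their joint state *regular* if:

- $\sigma=1$;
- they hold the same single claim from $O(1)$;
- its coordinates, again written $t$ and $\tilde t$, lie in $[\frac14,1]$.

A *regular step* is a step of type 0 from a regular state. By Lemma 5.2, it ends in a regular state.

Put $\Delta:=\max_k|t_k-\tilde t_k|$. In a regular state, put $S:=|\sin Lt-\sin L\tilde t|$ and $M:=\Delta+S$. In all other states, put $M:=\Delta$.

**Lemma 6.1.** *Conditionally on the past and on the type of the step, for $0<x<1$,*
$$\mathbb P\big[M^+\le x^3\min(1,LM)\big]\le Cx\quad\text{in a regular step},\tag{6.2}$$
$$\mathbb P\big[M^+\le x^2M\big]\le C'x\quad\text{in every step}.\tag{6.3}$$
*Almost surely, the steps that are not regular have upper frequency at most $C'p_*$.*

*Proof.* If $O(\sigma^+)=O(\sigma)$, choose $k$ with $|t_k-\tilde t_k|=\Delta$. Otherwise put $k:=\sigma'$. Define
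$$E_i:=(z_k\tilde y_i-\tilde z_ky_i)/\bar z,\qquad b:=b_{\sigma^+}(y\cdot w),\qquad\tilde b:=b_{\sigma^+}(\tilde y\cdot w).$$
Both $b$ and $\tilde b$ are at most 3. By (6.1) and (5.2),
$$t_k^+-\tilde t_k^+=\frac{w_{4+k}}{b\tilde b}\sum_{i\in I(\sigma^+)}p_i^{\sigma^+}w_iE_i,\qquad\sum_{i\in I(\sigma)}p_i^\sigma E_i=\frac{z_k-\tilde z_k}{\bar z}.\tag{6.4}$$

Let $E:=\max_{i\in I(\sigma^+)}|E_i|$. In the first case, (6.4) gives $E\ge\Delta/7$.

In the second case, $E_i=0$ at claims $\sigma$ and $\sigma'$, so $|z_k-\tilde z_k|\le5E$. For $l\in O(\sigma)$,
$$E_{4+l}=(z_k-\tilde z_k)\tilde t_l-\tilde z_k(t_l-\tilde t_l).$$
Since $\tilde z_k\ge\bar z/4$, we get $E\ge\bar z\Delta/24$.

Given the type, $\xi$ and $\zeta$, the coordinates $w_i$ are independent and have densities bounded by $C'$. Condition on all of them except the one with coefficient of size $E$. The first sum in (6.4) is then at most $xE$ in absolute value with probability at most $C'x$. Also $\mathbb P[w_{4+k}\le x]\le C'x$. Since $M\le(1+L)\Delta$, this proves (6.3).

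In a regular step, (5.5) gives
$$|E_9|/\eta=|t\,\Theta(\tilde t)-\tilde t\,\Theta(t)|\ge(\alpha S-2\Delta)/4-2\Delta.$$
Hence $\max(E,|E_9|/\eta)\ge cM$. The variables $w_1,\dots,w_8$ and $\eta w_9$ now have universally bounded densities. For $a:=t/b$ and $\tilde a:=\tilde t/\tilde b$, it follows that
$$\mathbb P\big[|a-\tilde a|\le xM\big]\le Cx.\tag{6.5}$$

The multiplier $\omega:=w_{4+k}$ is independent of $(a,\tilde a)$. It has a fixed smooth density supported in $[2,2.1]$. We have $t^+=a\omega$ and $\tilde t^+=\tilde a\omega$, so
$$S^+=2\,\big|\cos\big(L(a+\tilde a)\omega/2\big)\big|\,\big|\sin\big(L(a-\tilde a)\omega/2\big)\big|.$$
Since $L(a+\tilde a)/2\ge1$, the cosine factor is below $x$ with probability at most $Cx$. The sine factor is below $x\min(1,L|a-\tilde a|)$ with probability at most $Cx$. Together with (6.5), this proves (6.2).

After the first change of $O(\sigma)$, which occurs almost surely, the two investors always hold the same single untraded claim. Put
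$$h:=\big\lceil\log_{1.01}^+\big(1/(4\min(t,\tilde t))\big)\big\rceil.$$
By Lemma 5.2, a step of type 0 from mode 1 gives $h^+\le(h-1)^+$, and it is regular if $h=0$. The remaining steps have frequency at most $10p_*$. In each of them $t^+\ge\min(t,\frac14)w_{4+k}/3$, and likewise for $\tilde t$. So the increase of $h$ has conditional second moment at most $C'$. Since $h\ge0$, the last assertion follows. ∎

**Theorem 6.2.** *There is a universal constant $r>0$ with the following property. Let $\gamma<1$, $\gamma\ne0$, and let the common cost rates $c,h>0$ be sufficiently small, depending on $\gamma$. Let $\Lambda>0$. Then there are a well-posed i.i.d. market with nine assets, whose gross returns are bounded and whose log-returns have a smooth density, and a nonempty open set $\mathcal O\subset\mathcal S$, such that the Bellman strategy has the following properties.*

*(a) For every initial $\pi\in\mathcal O$, the weights $\pi(n)$ are differentiable in $\pi$, and almost surely*
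$$\liminf_n\tfrac1n\ln\big\|\partial\pi(n)/\partial\pi\big\|\ge\Lambda.$$

*(b) Let two investors start in $\mathcal O$ and have different weights after their first trade. This excludes only a Lebesgue-null set of pairs. Then, almost surely,*
$$\liminf_n\frac1n\sum_{i<n}|R(i)-\tilde R(i)|\ge r.$$

*(c) There is a stationary process $(\pi(n),w(n))_{n\in\mathbb Z}$ that follows the Bellman strategy, with $w(n+1)$ independent of the process up to time $n$. For every such process, and every random variable $\hat R$ measurable with respect to $(w(n))_{n\in\mathbb Z}$,*
$$\mathbb E|R(0)-\hat R|\ge r.$$

*Proof.* The market is well-posed by Propositions 3.2 and 5.3. Let $\mathcal O$ be the set of strictly positive weights in the interior of $B_1$. Two points of $\mathcal O$ are rebalanced to the same weights exactly when they have the same $t$.

*Part (b).* We prove the estimate for any two distinct states in the same mode. By (6.3), $M$ stays positive almost surely. Let $0<K\le\ln L$. Since $M\le3$, (6.2) shows that in a regular step
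$$\ln M^+-\ln M\ge K\,\mathbf 1_{\{M\le e^{-K}\}}-X,$$
where $X\ge0$ has conditional second moment at most $C$. In any other step, (6.3) gives $\ln M^+-\ln M\ge-X$, with conditional second moment at most $C'$.

Sum these inequalities and use that $\ln M$ is bounded above. The regular steps with $M\le e^{-K}$ then have upper frequency at most $(C+C'p_*)/K$. Fix a large universal $K$, take $L\ge e^K$, and then take $p_*$ small. The regular states with $M>e^{-K}$ have lower frequency at least $1/2$.

From such a state, consider two steps of type 0. By (6.5), the first step has $|a-\tilde a|\ge c$ with probability at least $1/2$. On that event, (5.5) and one integration by parts in $\omega$ give
$$\mathbb E\big[(\Theta(a\omega)-\Theta(\tilde a\omega))\sin(La\omega)\,\big|\,a,\tilde a\big]\ge\alpha/2-C/L.$$
Indeed, every term other than the constant part of $\alpha\sin^2(La\omega)$ has a bounded Lipschitz amplitude and a frequency at least $cL$. So for large $L$,
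$$\mathbb E|\Theta(t^+)-\Theta(\tilde t^+)|\ge\alpha/8.$$

In the second step, the difference of the two gross portfolio returns is affine in $\eta w_9$. Its coefficient is $\Theta(t^+)/|y^+|-\Theta(\tilde t^+)/|\tilde y^+|$. This differs from $\Theta(t^+)-\Theta(\tilde t^+)$ by at most $5(\varepsilon+\bar z)\le\alpha/16$. The variable $\eta w_9$ has a universally bounded density, and both gross returns lie in $[1.9,2.2]$. Hence the expected value of $\min(1,|R-\tilde R|)$ in this step is at least $c$.

Two consecutive steps of type 0 have probability at least $1/2$. The martingale strong law now gives (b), with a universal constant $r_1$ in place of $r$.

*Part (a).* Differentiability follows from Proposition 5.3 and (6.1). Indeed, the coordinates of $t$ stay below 1, and the sequence of types determines which of them vanish.

Choose a direction of differentiation with $\dot t\ne0$ at time 0. Repeat the proof of Lemma 6.1 with derivatives in place of differences:
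$$\Delta=\max_k|\dot t_k|,\qquad S=L|\cos Lt|\,\Delta,\qquad E_i=(\dot z_ky_i-z_k\dot y_i)/\bar z.$$
The identities (6.4) and the bounds (6.3) and (6.5) hold as before, with $\dot a$ in place of $a-\tilde a$. In a regular step, $S^+=L|\cos(La\omega)|\,\omega|\dot a|$. So (6.2) holds with $LM$ in place of $\min(1,LM)$. Summing gives
$$\liminf_n\tfrac1n\ln M_n\ge(1-C'p_*)\ln L-C-C'p_* .$$
This exceeds $\Lambda$ if $L$ is large and $p_*$ is then small. Finally, $M_n\le C'|\dot\pi(n)|$, because $t$ is a Lipschitz function of the weights in each mode.

*Part (c).* The weights form a Feller chain on a compact space, so a stationary version exists. Let $\mu$ be the law of $\pi(0)$ in any such version.

By Proposition 5.3, the chain almost surely enters the set of states $(\sigma,t)$ with exactly one positive coordinate $t_k$, and it never leaves this set. So $\mu$ is carried by these states. It has no atoms, because of the factor $w_{4+k}$ in (6.1). It gives mass at least $1-5p_*$ to mode 1.

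Start two investors independently from $\mu$ and give them the same returns. With probability at least $1/2$, they start in distinct states of mode 1. By the proof of (b) and Fatou's lemma,
$$\liminf_n\frac1n\sum_{i<n}\mathbb E|R(i)-\tilde R(i)|\ge r_1/2.$$

Suppose first that $\hat R$ depends only on $w(-l),\dots,w(l)$. For $i>l$, each of $R(i)$ and $\tilde R(i)$ has the stationary joint law with $w(i-l),\dots,w(i+l)$. The triangle inequality gives
$$\mathbb E|R(i)-\tilde R(i)|\le2\,\mathbb E|R(0)-\hat R|.$$
Hence $\mathbb E|R(0)-\hat R|\ge r_1/4$. Every integrable $\hat R$ is an $L^1$ limit of such variables, and for non-integrable $\hat R$ the bound is trivial. Take $r:=r_1/4$. ∎

**Remark 6.3.** Part (c) is a lower bound for approximations of the Bellman strategy. In the stationary regime, no rule that computes its weights from past returns alone can reproduce the log-returns of that strategy with mean error below $r$, however long its memory is. This holds even though value iteration converges in the same market.
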